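\documentclass[12pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\prob}{\mathrm{P}}

\begin{document}
\title[Guarantees for greedy post-training quantization]{Guarantees for Greedy Post-training Quantization: Short Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Greedy path-following quantization (GPFQ) rounds the weights of a trained neural network one at a time, compensating for earlier errors as it goes. The main theorem of Zhang, Zhou, and Saab asserts that, for bounded random data, the squared error of one neuron is logarithmic in the number of weights. We show that this theorem is false as stated, for every finite alphabet, and we give short proofs of two corrected forms. The first keeps the original data assumption and constants, and applies whenever the quantizer does not overload. It needs only Pythagoras' theorem and Markov's inequality. The second covers all the data, weights, and alphabets of the original, with a constant governed by a first absolute moment of the data. Its proof also establishes the companion theorem on Gaussian clusters exactly as stated.
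\end{abstract}
\maketitle

\section{Introduction}
A neural network is cheaper to store and evaluate when its weights come from a small alphabet. \emph{Post-training quantization} seeks such weights for a network that has already been trained. For one neuron $w\in\R^N$ and a data matrix $X\in\R^{m\times N}$, the task is to find $q$ with entries in the alphabet such that $Xq$ is close to $Xw$. Rounding each weight separately typically produces a squared error proportional to $N$. Greedy path-following quantization (GPFQ) aims to reduce this to $\log N$, and our subject is how to prove that it does.

\subsection{Related Work}
Lybrand and Saab \cite{LS} introduced GPFQ and analyzed it for Gaussian data and a ternary alphabet. Zhang, Zhou, and Saab \cite{ZZS} stated guarantees for all finite midtread alphabets, with bounded data (their Theorem~3.1) or Gaussian clusters (their Theorem~3.2). Their argument splits each step according to whether the quantizer overloads, and then solves a recursion for an exponential moment of the error. We know of no other proof and of no earlier correction. The later guarantees in \cite{MS,ZS} concern different algorithms.

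Several of our ingredients are known. The orthogonal decomposition \eqref{eq:pyth} is used in \cite{ZZS,ZS}. Unrolling a noisy random contraction is standard for the randomized Kaczmarz method \cite{Needell}. Exponential drift arguments are classical; see Hajek \cite{Hajek}. The closest precedent for our treatment of finite alphabets is the work of Aru, Narayanan, Scott, and Venkatesan on greedy vector balancing, where the drift is measured by $\inf_v\E|\langle X_t,v\rangle|$ \cite[Section~5]{ANSV}. Our Lemma~\ref{lem:step} extends their one-step identity from signs to arbitrary weights. Finally, nearly parallel vectors, which appear in our counterexample, are a known obstacle to greedy balancing; see \cite[Proposition~2.3]{ANSV} and \cite[Lemma~4]{CDE}.

\subsection{Contribution}
Theorem~3.1 of \cite{ZZS} cannot be proved as printed, so any simpler proof must come with a correction. All statement numbers refer to the arXiv version, which is the one we examined. We do three things.

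\textbf{1.} Under the original data assumption, we prove the original bound with the step size replaced by twice the largest rounding error that actually occurs (Theorem~\ref{thm:main}). Without overload this gives all the original conclusions, with smaller failure probabilities. The proof uses no auxiliary lemma, no exponential moment, and no case analysis of the quantizer. It bounds the most recent rounding errors trivially and all older ones by Markov's inequality.

\textbf{2.} We show that overload can make the printed statement false (Proposition~\ref{prop:counter}). In our example the claimed bound is $8\log N$, while the squared error exceeds $N^{1/4}$ with probability tending to one.

\textbf{3.} We prove a logarithmic bound that holds in spite of overload (Theorem~\ref{thm:finite}). The idea is to compare the greedy choice with the two alphabet elements adjacent to the weight, which are always available. The same comparison proves Theorem~3.2 of \cite{ZZS} at full strength (Theorem~\ref{thm:gauss}).

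\section{Preliminaries}
We fix notation and then recall the algorithm and the statement under study.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\log$ for the natural logarithm, and $a\lesssim b$ if $a\le Cb$ with $C$ absolute. For a step size $\delta>0$ and $K\in\{1,2,\dots\}\cup\{\infty\}$, the alphabet is
\[
\A=\{k\delta: k\in\mathbb{Z},\ |k|\le K\},\qquad q_{\max}=K\delta .
\]
The map $\Q$ rounds to a nearest element of $\A$, with any fixed rule for ties. The neuron $w\in\R^N$ is deterministic. The columns $X_1,\dots,X_N$ of $X$ are independent and almost surely nonzero, and $\F_t$ is the $\sigma$-algebra generated by the first $t$ of them. Our $N$ is the $N_0$ of \cite{ZZS}. We assume $N\ge2$, since the claims there are vacuous for $N=1$.

\subsection{GPFQ}
Starting from $u_0=0$, the algorithm sets
\begin{equation}\label{eq:gpfq}
q_t=\argmin_{p\in\A}\|u_{t-1}+(w_t-p)X_t\|^2,\qquad u_t=u_{t-1}+(w_t-q_t)X_t .
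\end{equation}
Thus $u_N=Xw-Xq$. Completing the square gives
\[
q_t=\Q(z_t),\qquad z_t:=w_t+\frac{\langle X_t,u_{t-1}\rangle}{\|X_t\|^2}.
\]
Step $t$ \emph{overloads} if $|z_t-q_t|>\delta/2$, that is, if $|z_t|>q_{\max}+\delta/2$.

The data assumption of \cite[Theorem~3.1]{ZZS} is that the columns are i.i.d.\ and, for some $r>0$ and $s\in(0,1)$,
\begin{equation}\label{eq:H}
\|X_t\|\le r\ \text{ a.s.},\qquad
\E\frac{\langle X_t,v\rangle^2}{\|X_t\|^2}\ge s^2\quad\text{for every unit vector }v .
\end{equation}
Put $\alpha=r^2\delta^2s^{-2}\log N$ and $C_s=2+(1-s^2)^{-1/2}$. The theorem claims that, for $K<\infty$, $\|w\|_\infty\le q_{\max}$, and any $\xi$-Lipschitz activation $\varphi$ applied entrywise,
\begin{equation}\label{eq:claim}
\begin{gathered}
\prob\bigl(\|Xw-Xq\|^2>\alpha\bigr)\le \frac{C_s}{N^2},\qquad
\prob\Bigl(\max_{t\le N}\|u_t\|^2>\alpha\Bigr)\le \frac{C_s}{N},\\
\prob\bigl(\|\varphi(Xw)-\varphi(Xq)\|^2>\xi^2\alpha\bigr)\le \frac{C_s}{N^2}.
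\end{gathered}
\end{equation}
All three inequalities follow, with $1$ in place of $C_s$, from
\begin{equation}\label{eq:goal}
\prob\bigl(\|u_t\|^2>\alpha\bigr)\le N^{-2}\qquad(1\le t\le N).
\end{equation}
Indeed, take $t=N$ for the first, a union bound for the second, and use $\|\varphi(Xw)-\varphi(Xq)\|\le\xi\|u_N\|$ for the third.

\section{Theoretical Results for GPFQ}

\subsection{Bounded Input Data}
Our first result places no condition on the weights or on the size of the alphabet.

\begin{theorem}[Bounded input data]\label{thm:main}
Assume \eqref{eq:H}, and let $\rho_t:=2\max_{j\le t}|z_j-q_j|$. With probability at least $1-N^{-2}$,
\begin{equation}\label{eq:main}
\|u_t\|^2\le\frac{r^2\rho_t^2}{s^2}\log N\qquad\text{for all }1\le t\le N .
\end{equation}
In particular, if almost surely no step overloads, then $\rho_N\le\delta$, and \eqref{eq:goal} and \eqref{eq:claim} hold.
\end{theorem}

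\begin{proof}
The vector $u_t$ is the projection of $u_{t-1}$ onto $X_t^\perp$ plus $(z_t-q_t)X_t$. Hence
\begin{equation}\label{eq:pyth}
\|u_t\|^2=a_t\|u_{t-1}\|^2+(z_t-q_t)^2\|X_t\|^2,
\end{equation}
where $a_t:=\sin^2\angle(X_t,u_{t-1})$, and $a_t:=0$ if $u_{t-1}=0$. Unrolling gives
\[
\|u_t\|^2\le\frac{r^2\rho_t^2}{4}\,S_t,\qquad
S_t:=1+a_t+a_ta_{t-1}+\dots+a_ta_{t-1}\cdots a_2 .
\]
By \eqref{eq:H} and independence, $\E(a_j\mid\F_{j-1})\le1-s^2$. So the term of $S_t$ with $k$ factors lies in $[0,1]$ and, by successive conditioning, has mean at most $(1-s^2)^k$.

Let $L=\lceil 3s^{-2}\log N\rceil$. The terms with $k<L$ sum to at most $L$. The sum of the others has mean at most $s^{-2}(1-s^2)^L\le s^{-2}N^{-3}$, so by Markov's inequality it exceeds $s^{-2}$ with probability at most $N^{-3}$. Thus, with probability at least $1-N^{-2}$,
\[
S_t\le L+s^{-2}\le s^{-2}(3\log N+2)\qquad\text{for all }t\le N.
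\]
For $N\ge8$ this is at most $4s^{-2}\log N$. For $2\le N\le7$ we always have $S_t\le N\le4\log N$.
\end{proof}

\begin{remark}
Overload is impossible when $K=\infty$. The conclusions \eqref{eq:claim} also hold for a finite alphabet, provided that $\|X_t\|\ge r_0>0$ almost surely and $q_{\max}\ge\|w\|_\infty+\sqrt\alpha/r_0$. To see this, argue by induction on the event \eqref{eq:main}. If no step before $t$ overloads, then $\|u_{t-1}\|\le\sqrt\alpha$. Hence $|z_t|\le q_{\max}$, and step $t$ does not overload either.
\end{remark}

\subsection{Overload in Finite Alphabets}
The condition $\|w\|_\infty\le q_{\max}$ does not prevent overload. In \cite{ZZS}, overload is handled by Lemma~A.5(1). Its proof has two pointwise bounds, valid on complementary \emph{random} events, and takes the expectation of each as though it held everywhere. But $F\le\max\{G,H\}$ does not imply $\E F\le\max\{\E G,\E H\}$. The following example shows that this gap cannot be filled.

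\begin{proposition}[Counterexample]\label{prop:counter}
Fix $1\le K<\infty$, and let $\delta=1$, $m=2$, and $w=(\frac13,\dots,\frac13)$. For each $N$ there is a column distribution satisfying \eqref{eq:H} with $r=\sqrt2$ and $s=\frac12$, such that for i.i.d.\ columns
\[
\prob\bigl(\|Xw-Xq\|^2> N^{1/4}\bigr)\longrightarrow1\qquad(N\to\infty).
\]
Since $\alpha=8\log N$ here, \eqref{eq:claim} fails for all large $N$.
\end{proposition}

\begin{proof}
Put $\varepsilon=N^{-1/3}$ and $\tau=1/((K+1)N)$. Let $X_t$ equal each of the \emph{long} vectors $(1,\pm\varepsilon)$ with probability $\frac14$, and the \emph{short} vector $(0,\tau)$ with probability $\frac12$. Then $\|X_t\|\le\sqrt2$, and for every unit vector $v$,
\[
\E\frac{\langle X_t,v\rangle^2}{\|X_t\|^2}
=\frac{v_1^2+\varepsilon^2v_2^2}{2(1+\varepsilon^2)}+\frac{v_2^2}{2}\ge\frac14 .
\]

Let $n_t$ count the long columns up to time $t$, and write the $j$-th long column as $(1,\varepsilon\zeta_j)$. The $\zeta_j$ are independent uniform signs, independent of $(n_t)$. Let $e_1,e_2,\ldots$ repeat the pattern $\frac13,-\frac23,\frac13$, and set
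\[
b_j=\sum_{i\le j}e_i,\qquad W_j=\sum_{i\le j}e_i\zeta_i .
\]
For $j=0,1,\dots$, the numbers $\frac13+b_j$ cycle through $\frac13,\frac23,0$. Each is at distance at least $\frac16$ from every rounding threshold, and $\frac13-\Q(\frac13+b_j)=e_{j+1}$.

By Kolmogorov's maximal inequality, $\max_{j\le N}|W_j|\le\sqrt N\log N$ with probability at least $1-(\log N)^{-2}$. We claim that on this event, for large $N$, the error $u_t=(x_t,y_t)$ satisfies
\begin{equation}\label{eq:track}
x_t=b_{n_t},\qquad |y_t-\varepsilon W_{n_t}|\le t/N\qquad(0\le t\le N).
\end{equation}
This holds at $t=0$. Suppose that it holds at $t-1$. A short column fixes the first coordinate and moves the second by at most $(K+1)\tau=1/N$, which preserves \eqref{eq:track}. For a long column,
\[
\Bigl|z_t-\frac13-x_{t-1}\Bigr|\le\varepsilon^2|x_{t-1}|+\varepsilon|y_{t-1}|
\le\frac{\varepsilon^2}{3}+\varepsilon^2\sqrt N\log N+\varepsilon<\frac16
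\]
once $N$ is large. Hence $q_t=\Q(\frac13+x_{t-1})$ and $w_t-q_t=e_{n_t}$, which again preserves \eqref{eq:track}.

By the central limit theorem, $W_n/\sqrt n$ converges in distribution to $\mathcal N(0,\frac29)$. Moreover, $n_N$ is independent of the signs, and $n_N/N\to\frac12$ in probability. Therefore \eqref{eq:track} shows that $y_N/N^{1/6}$ converges in distribution to $\mathcal N(0,\frac19)$. In particular, $\prob(|y_N|>N^{1/8})\to1$.
\end{proof}

The distribution above depends on $N$, as the nonasymptotic claim \eqref{eq:claim} permits. The example works because \eqref{eq:H} gives short columns the same credit as long ones, although with a finite alphabet they can correct very little. The remedy is a parameter that takes length into account.

\begin{theorem}[Arbitrary alphabets]\label{thm:finite}
Let $\|w\|_\infty\le q_{\max}$, and suppose that for some $\kappa>0$,
\begin{equation}\label{eq:H1}
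\|X_t\|\le r\ \text{ a.s.},\qquad \E|\langle X_t,v\rangle|\ge\kappa r\quad\text{for every unit vector }v .
\end{equation}
Then for each $t\le N$, with probability at least $1-N^{-2}$,
\begin{equation}\label{eq:finite}
\|u_t\|^2\le r^2\delta^2\Bigl(\frac1{\kappa^2}+\frac13+\frac{2\log N}{\kappa}\Bigr).
\end{equation}
In particular, \eqref{eq:goal} and \eqref{eq:claim} hold with $s=\min\{\kappa,\frac13\}$.
\end{theorem}

\begin{proof}
By scaling, we may take $r=\delta=1$. Define
\[
V_t=\exp\bigl(\tfrac32\kappa\|u_t\|^2\bigr),\qquad B=\exp\bigl(\tfrac32\kappa(\kappa^{-2}+\tfrac13)\bigr).
\]
With $d=\dist(w_t,\A)\le\frac12$, Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:inc}
\|u_t\|^2-\|u_{t-1}\|^2\le 2d-3d^2-2d|\langle X_t,u_{t-1}\rangle|\le\tfrac13 .
\end{equation}
If $\|u_{t-1}\|\le1/\kappa$, it follows that $V_t\le B$. Otherwise, put
\[
c=\frac{|\langle X_t,u_{t-1}\rangle|}{\|u_{t-1}\|}\in[0,1],\qquad g=3d-\tfrac92d^2\ge0 .
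\]
Then \eqref{eq:inc}, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $c^2\le c$ give
\[
V_t/V_{t-1}\le e^{\kappa g}e^{-3dc}\le e^{\kappa g}(1-gc).
\]
By \eqref{eq:H1}, the right side has conditional mean at most $e^{\kappa g}(1-\kappa g)\le1$ given $\F_{t-1}$.

Which case occurs is determined by $\F_{t-1}$, so $\E(V_t\mid\F_{t-1})\le V_{t-1}+B$ always holds. Since $V_1\le B$, we get $\E V_t\le NB$. Markov's inequality gives $\prob(V_t>N^3B)\le N^{-2}$, which is \eqref{eq:finite}.

For the last assertion, apply \eqref{eq:finite} with $s$ in place of $\kappa$. The bound is at most $s^{-2}(\frac{28}{27}+\frac23\log N)$, which is at most $s^{-2}\log N$ for $N\ge23$. For $2\le N\le22$, \eqref{eq:inc} gives $\|u_t\|^2\le N/3\le9\log N\le s^{-2}\log N$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:finite} covers every distribution allowed in \cite[Theorem~3.1]{ZZS}. Indeed, under \eqref{eq:H}, the continuous function $v\mapsto\E|\langle X_1,v\rangle|$ has no zero on the unit sphere, so \eqref{eq:H1} holds for some $\kappa>0$. Only the constant changes, and Proposition~\ref{prop:counter} shows that no constant depending on $r,\delta,s,m,K$ alone can work. Also, squaring \eqref{eq:H1} and summing over an orthonormal basis gives $m\kappa^2\le1$. Thus $\min\{\kappa,\frac13\}=\kappa$ whenever $m\ge9$.
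\end{remark}

\subsubsection{Uniform and Bernoulli Data}
We now return to the two examples of \cite{ZZS}, with $m\ge2$. For a unit vector $v$ and $Z=\langle X_t,v\rangle$, H\"older's inequality gives $(\E|Z|)^2\ge(\E Z^2)^3/\E Z^4$. If $X_t$ is uniform on $\{\pm1\}^m$, then $r=\sqrt m$, $\E Z^2=1$, and $\E Z^4\le3$. If $X_t$ is uniform on the centered ball of radius $r$, then
\[
\E Z^2=\frac{r^2}{m+2},\qquad \E Z^4=\frac{3r^4}{(m+2)(m+4)}.
\]
In both cases \eqref{eq:H1} holds with $\kappa=1/(2\sqrt m)$. So whenever $\|w\|_\infty\le q_{\max}$, with probability at least $1-N^{-2}$,
\[
\|Xw-Xq\|^2\le r^2\delta^2\bigl(4m+\tfrac13+4\sqrt m\log N\bigr).
\]
This recovers the bound $mr^2\delta^2\log N$ of \cite{ZZS} up to an absolute factor, and improves on it when $m$ and $N$ are large. For $m\ge100$ no factor is lost: use the display if $\log N\ge7$, and the deterministic bound $r^2\delta^2N/3$ otherwise.

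\subsection{Gaussian Clusters}
In the cluster model of \cite{ZZS}, the rows of $X$ are independent Gaussian vectors with covariance $\sigma^2I_N$ and fixed means. Its columns are therefore independent, with $X_t\sim\mathcal N(\mu_t,\sigma^2I_m)$ for fixed vectors $\mu_t$. The quantity written $mK$ in \cite[Theorem~3.2]{ZZS} is
\[
M:=m\Bigl(1+\sigma^{-2}\max_t\|\mu_t\|_\infty^2\Bigr).
\]
The original proof of that theorem also relies on Lemma~A.5(1) there. In this case, however, the statement needs no change.

\begin{theorem}[Gaussian clusters]\label{thm:gauss}
Let $X_t\sim\mathcal N(\mu_t,\sigma^2I_m)$ be independent, let $\|w\|_\infty\le q_{\max}$, and let $p\ge1$. For each $t\le N$,
\[
\prob\bigl(\|u_t\|^2\ge4pM^2\delta^2\sigma^2\log N\bigr)\lesssim N^{-p}.
\]
\end{theorem}

The argument following \eqref{eq:goal} turns this into all three conclusions of \cite[Theorem~3.2]{ZZS}, without the factor $\sqrt M$ in their failure probabilities. The proof is in Appendix~\ref{app:gauss}.

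\appendix
\section{A Useful Lemma}

\begin{lemma}\label{lem:step}
Let $\delta=1$ and $|w_t|\le q_{\max}$. Put $d=\dist(w_t,\A)\in[0,\frac12]$ and $\gamma=2d-3d^2\in[0,\frac13]$. Then
\[
\|u_t\|^2-\|u_{t-1}\|^2\le\gamma\|X_t\|^2-2d\,|\langle X_t,u_{t-1}\rangle| .
\]
\end{lemma}

\begin{proof}
The weight $w_t$ lies between two consecutive elements of $\A$. For these two elements $p$, the difference $w_t-p$ equals $\omega d$ and $\omega(d-1)$, with a common sign $\omega\in\{\pm1\}$. Let $y=\omega\langle X_t,u_{t-1}\rangle$ and $f(x)=x^2\|X_t\|^2+2xy$. By the greedy rule \eqref{eq:gpfq}, the increment $\|u_t\|^2-\|u_{t-1}\|^2$ is at most both $f(d)$ and $f(d-1)$, and hence at most any convex combination of them. Since $d^2\le\gamma$, expanding gives
\[
f(d)\le\gamma\|X_t\|^2+2dy,\qquad (1-2d)f(d)+2d\,f(d-1)=\gamma\|X_t\|^2-2dy .
\]
The smaller of the two right sides is the claimed bound.
\end{proof}

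\section{Analysis for Gaussian Clusters}\label{app:gauss}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
By scaling, take $\sigma=\delta=1$, so that $m+\|\mu_t\|^2\le M$. Let $\beta=1/(3M)\le\frac13$ and $V_t=\exp(\|u_t\|^2/(2M))$. The moment generating function of a noncentral chi-square variable satisfies
\begin{equation}\label{eq:mgf}
\E e^{\beta\|X_t\|^2}=(1-2\beta)^{-m/2}\exp\Bigl(\frac{\beta\|\mu_t\|^2}{1-2\beta}\Bigr)
\le\exp\Bigl(\frac{\beta M}{1-2\beta}\Bigr)\le e,
\end{equation}
where we used $-\log(1-x)\le x/(1-x)$. Write $y=\langle X_t,u_{t-1}\rangle$. Since $\gamma\le2d$, Lemma~\ref{lem:step} gives
\[
V_t/V_{t-1}\le D^{3\gamma},\qquad D:=\exp\bigl(\tfrac\beta2(\|X_t\|^2-|y|)\bigr),
\]
with a deterministic exponent $3\gamma\in[0,1]$. By Cauchy--Schwarz and \eqref{eq:mgf},
\[
\E(D\mid\F_{t-1})^2\le e\,\E\bigl(e^{-\beta|y|}\mid\F_{t-1}\bigr)\le e .
\]

If $\|u_{t-1}\|\le7M$, Jensen's inequality therefore gives $\E(V_t\mid\F_{t-1})\le e^{(49M+1)/2}\le e^{25M}$. If $\|u_{t-1}\|>7M$, then $y$ is conditionally Gaussian with density at most $1/(7M\sqrt{2\pi})$, so
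\[
\E\bigl(e^{-\beta|y|}\mid\F_{t-1}\bigr)\le\frac{2}{7M\beta\sqrt{2\pi}}=\frac{6}{7\sqrt{2\pi}}<\frac1e .
\]
In that case Jensen's inequality gives $\E(V_t\mid\F_{t-1})\le V_{t-1}$.

The first case applies at $t=1$, so by induction $\E V_t\le Ne^{25M}$. By Markov's inequality,
\[
\prob\bigl(\|u_t\|^2\ge4pM^2\log N\bigr)\le N\exp\bigl(M(25-2p\log N)\bigr).
\]
If $2p\log N\ge25$, the right side is at most $e^{25}N^{1-2p}\le e^{25}N^{-p}$, because $M\ge1$ and $p\ge1$. Otherwise $e^{25}N^{-p}\ge1$, and the same bound on the probability holds trivially.
\end{proof}

\end{document}
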